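\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Private Hybrid ARQ over Layered Fading Channels: Plain Retransmission Is Optimal Among Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a block fading uplink whose nodes send open and private messages and overhear each other. A node has an estimate of its main gain before each block and learns the gain afterwards. It knows only the distribution of its cross gains. We study the layered (deterministic) fading model with arbitrary fading distributions and no delay constraint. We assume that main and cross gains are independent given the estimates, that nodes neither collude nor relay, and that each node has a stochastically strongest listener. We determine the exact region of open and private rates achievable by linear codes. It is given by a dynamic program with a scalar state, and it is attained by repeating encrypted packets unchanged while moving them between layers. This scheme achieves at least a fraction $\rho^*=0.898\ldots$ of the private rates of any code, including nonlinear codes that are told the cross gains after each block. No larger constant has this property. For a single Gaussian link with a per-block power constraint, we obtain the secrecy capacity to within this factor and an additive constant.
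\end{abstract}

\section{Introduction}

Information theoretic secrecy~\cite{Wyner,CK} can be drawn from fading: a transmitter that knows its main gain in advance collects secret bits whenever that gain exceeds the eavesdropper's~\cite{Gopala}. In a hybrid ARQ (HARQ) system, the transmitter learns how much was received only after the block. What was lost has to be supplied later, and each new attempt can be overheard. Secure HARQ with repetition and with incremental redundancy (INR) was analyzed in~\cite{Tang,LeTreust}, and keys were extracted from ARQ in~\cite{Latif}. For fading channels with one bit of feedback after each block, achievable secrecy rates appear in~\cite{Rezki,Basciftci}. In general they do not meet the known upper bounds.

Sarikaya, Ercetin and Koksal~\cite{SEK} brought secure HARQ into network control. They fixed an INR code, optimized flow control, scheduling and power around it, and identified the main obstacle: a node does not know how much of a packet has already leaked. They handled it with Markov's inequality, at some loss in performance. Their work leads to two questions. What should a node retransmit when the leakage is unknown? How much private rate does this ignorance cost?

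The closest exact result is for a single erasure channel. Czap, Prabhakaran, Fragouli and Diggavi~\cite{Czap} showed that key generation followed by encrypted ARQ is optimal there, and that reports from the eavesdropper do not increase the capacity. Extensions cover line networks~\cite{Line} and small networks with one tapped edge~\cite{CzapLP}. Achievable schemes for general networks are given in~\cite{LP}, which also observes that repetition leaks less than erasure coding. Fading adds a new difficulty. A block has several signal layers with different reliability and exposure, all of which can be overheard. A lost packet may be moved to another layer or coded with other packets, and the right choice depends on what has leaked.

We address both questions in the layered fading model~\cite{ADT,TseYates}, for arbitrary fading distributions. We assume conditionally independent main and cross gains, no collusion or relaying, a stochastically strongest listener for each node, and no delay constraint. Theorem~\ref{thm:linear} gives the exact capacity region of linear codes, a class that includes linear INR, coset codes, and coding across packets and layers. It shows that, apart from encryption and key extraction, no coding is needed. Theorem~\ref{thm:all} shows that unknown leakage costs less than $10.2\%$ of the private rates, even in comparison with nonlinear codes. For linear codes it gives the exact worst-case cost, which is positive, in contrast to the single erasure channel. Theorem~\ref{thm:gauss} transfers these bounds to a single Gaussian link with a per-block power constraint, up to an additive constant. We do not settle whether nonlinear codes can beat linear ones.

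The main step is the converse for linear codes. After coded transmissions, the listener's knowledge is a random subspace with a complicated distribution. We replace it, block by block, with a single chain of subspaces that underestimates the leakage for every possible continuation of the code. A Lyapunov function of this chain then has the drift bound of a system of uncoded packets. Our scheme borrows key generation and encrypted ARQ from~\cite{Czap}, and our outer bound for general codes adapts the key balance argument of that paper.

Section~\ref{sec:model} specifies the network, and Section~\ref{sec:problem} sets up the optimization. The algorithm and the three theorems are in Section~\ref{sec:control}. Section~\ref{sec:num} works out an example and Section~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

\noindent{\bf Network Model:} A finite set of nodes transmits to a base station over $n$ blocks of $N$ channel uses, with $N$ fixed. Before each block, a vector of main channel estimates is announced. These vectors are i.i.d.\ and take finitely many values. The scheduler selects one node and one power from a finite set that contains zero. The triple (estimates, node, power) is the \emph{mode} $m(k)$ of block $k$.

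The \emph{public history} consists of a public random seed, the estimates and modes so far, and the main gains of the completed blocks. The scheduler may use any function of it, provided that the expected average power of each node $j$ is at most $\bar P_j$. Let $w_m$ be the expected fraction of blocks in mode $m$. Then $w$ lies in the polytope $\Omega$ of distributions on modes that have the correct marginal on the estimates and meet the power constraints. Every $w\in\Omega$ can be realized with i.i.d.\ modes. Nodes do not collude, and their encoders do not use what they overhear.

\noindent{\bf Channel Model:} Among the nodes that overhear node $j$, we assume that one has a cross gain that stochastically dominates the others in every mode of $j$. We call it the \emph{listener} of $j$. This assumption holds for Rayleigh cross channels with arbitrary means, as in~\cite{SEK}. The observation of any other node can be simulated from the listener's, so it suffices to ensure privacy from the listener.

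Let $h(k)$ and $g(k)$ be the gains, including transmit power, from the scheduled node to the base station and to its listener. Given the mode and the past, they are independent, with arbitrary distributions that depend only on the mode. The base station announces $h(k)$ after the block and sends no other feedback.

The input consists of $L$ layers $X_1(k),\ldots,X_L(k)$, each a packet of $N$ bits. The base station receives the first $S(k)$ layers and the listener the first $T(k)$, where
\begin{equation}
S=\min\{L,\ell(h)\},\qquad T=\min\{L,\ell(g)\},
\label{eq:levels}
\end{equation}
and $\ell(h)=\lfloor\frac12\log_2(1+h)\rfloor$.

\noindent{\bf Coding:} Node $j$ has a private message $W_j^p$, an open message $W_j^o$, and private randomness. These are independent of each other, of the other nodes' data, and of the channel. The messages are uniform. The node's input is a function of its own data and the public history.

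Let $Y_j$ and $Z_j$ be everything that the base station and the listener receive from node $j$. Let $\cG$ be the final public history together with all cross gains. Rates $(x_j^p,x_j^o)_j$, in bits per channel use, are \emph{achievable} if they are the limiting rates of a sequence of codes with $n\to\infty$, vanishing error probability, and
\[
I(W_j^p;Z_j\mid\cG)=o(n)\quad\text{for all }j.
\]

A code is \emph{linear} if the messages and the private randomness are uniform bit strings and every transmitted bit is an $\mathbb{F}_2$-linear function of them. The coefficients may depend on the public history in any way. For comparison, we also consider codes \emph{with leakage reports}, for which $g(k)$ joins the public history after block $k$. There are no such reports unless we say so.

\section{Problem Formulation}
\label{sec:problem}

As in~\cite{SEK}, we wish to maximize a sum of nondecreasing concave utilities $U_j^p(x_j^p)+U_j^o(x_j^o)$. Here the leakage rate must vanish, and the code is part of the optimization.

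Fix a node and drop its index. A \emph{class} $c=(m,l)$ is a layer $l$ in one of its modes $m$. Put $w_c=w_m$ and
\[
a_c=\Prob(S\ge l\mid m),\quad b_c=\Prob(T\ge l\mid m),\quad q_c=1-b_c .
\]
Then $u_c=a_cq_c+b_c$ is the probability that at least one of the two receives the layer. We assume that some $a_c$ is positive.

A \emph{plan} $\pi=(c_1,c_2,\ldots)$ is a sequence of classes with $a_{c_i}>0$. A packet following $\pi$ is sent unchanged in classes $c_1,c_2,\ldots$ until the base station receives it. Attempt $i$ takes place with probability $r_i=\prod_{i'<i}(1-a_{c_{i'}})$. The expected number of attempts in class $c$, and the probability that the listener never hears the packet, are
\[
t_c(\pi)=\sum_{i:c_i=c}r_i,\qquad
\sigma(\pi)=\sum_i r_i\,a_{c_i}\prod_{i'\le i}q_{c_{i'}} .
\]
The series converge uniformly in $\pi$, so the vectors $(\sigma,t)$ form a compact set. For a random plan, $(\sigma,t)$ denotes the mean. It lies in the compact convex hull of that set, and so is also attained by a finite mixture of plans.

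Suppose that packets enter at rate $x$ and that unused layers carry fresh random packets. The largest possible rate of packets that reach the base station unheard is
\begin{equation}
K(x;w)=\max\Big\{x\sigma+\sum_c a_cq_c\,(w_c-xt_c)\Big\},
\label{eq:K}
\end{equation}
where the maximum is over random plans with $xt_c\le w_c$ for all $c$. If there is no such plan, $K=-\infty$. We will show that, over all linear codes, the network problem is
\begin{align}
\max\ &\sum_j \big(U_j^p(x_j^p)+U_j^o(x_j^o)\big)\nonumber\\
\text{subject to }\ &x_j^p\le K_j(x_j^p+x_j^o;w)\ \ \forall j,\quad w\in\Omega.
\label{eq:region}
\end{align}
For purely private traffic we write
\[
R_j(w)=\max\{x\ge0:\ x\le K_j(x;w)\}.
\]

\section{Dynamic Control}
\label{sec:control}

Give each class a price $\nu_c\ge a_cq_c$, with $\nu_c=0$ if $a_c=0$. For $p\in[0,1]$ let
\[
V(p)=\max_\pi\Big\{p\,\sigma(\pi)-\sum_c\nu_ct_c(\pi)\Big\}.
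\]
This is the value of an undelivered packet that is still unheard with probability $p$.

\begin{lemma}
\label{lem:dual}
The function $V$ is nondecreasing, and $\psi(p)=V(p)-p$ is nonincreasing. For every class $c$,
\begin{equation}
V(p)\ge a_cq_cp-\nu_c+(1-a_c)V(q_cp),
\label{eq:bellman}
\end{equation}
and for each $p$ equality holds for some $c$ with $a_c>0$. Moreover,
\begin{equation}
K(x;w)=\inf_\nu\Big\{\sum_c\nu_cw_c+xV(1)\Big\}.
\label{eq:dual}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Monotonicity follows from $0\le\sigma\le1$. It gives \eqref{eq:bellman} when $a_c=0$. For $a_c>0$, separating the first attempt from the rest shows that the right side of \eqref{eq:bellman} is the best value of a plan that starts with $c$.

The expression $x\sigma+\sum_c\nu_c(w_c-xt_c)$ is affine in $\nu$ and in $(\sigma,t)$, and the latter ranges over a compact convex set. By the minimax theorem~\cite{Sion}, the infimum over $\nu$ and the maximum over $(\sigma,t)$ commute. Taking the infimum first gives \eqref{eq:K}, and taking the maximum first gives \eqref{eq:dual}.
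\end{IEEEproof}

Thus, at given prices, a packet needs only the state $p$. It starts at $p=1$, uses a class that gives equality in \eqref{eq:bellman}, and replaces $p$ by $q_cp$ after a failure.

\noindent{\bf Control Algorithm:} From the channel statistics, compute a solution of \eqref{eq:region} and, for each node, a mixture of plans attaining \eqref{eq:K}. Time is divided into long epochs, each with three steps.
\begin{enumerate}
\item[\bf (1)] {\bf Flow control:} Each node admits private and open bits at rates just below $x^p$ and $x^o$. It adds the previous epoch's key to the private bits, and cuts the encrypted and open bits into packets.
\item[\bf (2)] {\bf Scheduling:} Modes are i.i.d.\ with distribution $w$. Each packet follows a plan from the mixture. Unused layers carry fresh random packets, which are never repeated.
\item[\bf (3)] {\bf Key extraction:} A public random matrix is applied to all packets delivered in the epoch~\cite{BBCM}. The result is the next key.
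\end{enumerate}

\subsubsection{Optimality of Control Algorithm}

Consider any linear code and fix a node. We identify each transmitted bit with a linear form in the node's message bits and random bits. Let $\cW$ be the span of the bits of both messages. Let $\cY_k$ be the span of what the base station has received after block $k$, and let $\cD_k=\cW+\cY_k$.

We use a standard fact. Two finite chains of subspaces $(A_i)$ and $(B_j)$ of a finite-dimensional space have an \emph{adapted basis}, that is, a basis of which some subset spans each member of either chain. To construct one, extend both chains by $\{0\}$ and the whole space. Then collect bases of complements of $A_{i-1}\cap B_j+A_i\cap B_{j-1}$ in $A_i\cap B_j$, over all $i,j$.

We define an increasing chain of subspaces $\cU_k(\theta)\subseteq\cD_k$, for $0\le\theta<1$, starting from $\cU_0(\theta)=\{0\}$. It describes a virtual listener who draws $\theta$ uniformly and learns $\cU_k(\theta)$. The chain changes only in the node's own blocks. In such a block, write $\cY,\cD,\cU$ for the old objects and $\cY',\cD',\cU'$ for the new ones, and index the classes of the current mode by $l$. Let $\cX_l$ be the span of the first $l$ layers. Then
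\[
\cY'=\cY+\cX_S,\qquad \cD'=\cD+\cX_S .
\]
Put $\tilde\cX_l=\cX_l\cap\cD'$, and take a basis of $\cD'$ adapted to the chains $\cU(\theta)$ and $\tilde\cX_l$. Give each basis vector $v$ a \emph{label} and a \emph{layer},
\[
p(v)=\min\{\theta:v\in\cU(\theta)\},\quad l(v)=\min\{l:v\in\tilde\cX_l\},
\]
with $p(v)=1$ or $l(v)=\infty$ when the corresponding set is empty. With $q_\infty=1$ and $b_\infty=0$, define
\begin{equation}
\cU'(\theta)=\spn\{v:\ p(v)\,q_{l(v)}\le\theta\}.
\label{eq:update}
\end{equation}
The chain depends only on the public history. The next lemma says that this update never overstates the leakage, whatever else the listener learns. Its proof is the greedy argument behind the Lov\'asz extension~\cite{Lovasz}.

\begin{lemma}
\label{lem:chain}
Let $\theta$ be uniform and independent of $T$. For fixed $S$ and every subspace $\cF$,
\[
\E\dim\big(\cF+\cU(\theta)+\tilde\cX_T\big)\ge\E\dim\big(\cF+\cU'(\theta)\big),
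\]
with equality if $\cF=\{0\}$.
\end{lemma}

\begin{IEEEproof}
List the basis as $v_1,v_2,\ldots$ in increasing order of $p(v)q_{l(v)}$. Let $\delta_i$ be the increase in dimension when $v_i$ is added to $\cF+\spn(v_1,\ldots,v_{i-1})$. For every subset $B$ of the basis,
\[
\dim(\cF+\spn B)\ge\dim\cF+\sum_{v_i\in B}\delta_i ,
\]
with equality if $B$ is an initial segment or $\cF=\{0\}$. Both $\cU(\theta)+\tilde\cX_T$ and $\cU'(\theta)$ are spanned by random subsets that omit $v_i$ with probability $p(v_i)q_{l(v_i)}$. The second subset is always an initial segment. Taking expectations proves the lemma.
\end{IEEEproof}

The quotient $\cD_k/\cY_k$ is the undelivered part of the messages. Let $d_k$ be its dimension. Define its labels $p_1,\ldots,p_{d_k}\in[0,1]$ by
\[
\#\{i:p_i>\theta\}=\dim\cD_k-\dim(\cU_k(\theta)+\cY_k).
\]
Our Lyapunov function is
\[
\Phi(k)=\dim\cD_k-\int_0^1\dim\cU_k(\theta)\,d\theta+\sum_{i=1}^{d_k}\psi(p_i).
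\]

\begin{lemma}
\label{lem:drift}
Given the public history up to the choice of a mode $m$ of this node in block $k$, the expected value of $\Phi(k)-\Phi(k-1)$ is at most $N\sum_l\nu_{(m,l)}$.
\end{lemma}

\begin{IEEEproof}
Let a bar denote the image modulo $\cY$. Take a basis of the whole quotient space adapted to the chain $\bar\cU(\theta)\subseteq\bar\cD$ and to the chain $\bar\cX_l$. Give its vectors labels $p$ and layers $l$ as above, now relative to $\bar\cU(\theta)$ and $\bar\cX_l$. Call a vector \emph{old} if it lies in $\bar\cD$, and \emph{new} otherwise. This basis does not depend on $S$. At most $N$ of its vectors have any given finite layer. New vectors have label $1$, and the labels of the old vectors are those in $\Phi(k-1)$.

Now fix $S$. Let $B$ consist of the old vectors and the new vectors with $l\le S$. Then $B$ is a basis of $\bar\cD'$, so
\begin{equation}
\dim\cD'-\dim\cD=\#\{\text{new vectors with }l\le S\}.
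\label{eq:d1}
\end{equation}
Since $\cY\subseteq\cD'$, the image of $\tilde\cX_l$ is $\bar\cX_l\cap\bar\cD'$. It is spanned by the vectors of $B$ with layer at most $l$.

By the equality case of Lemma~\ref{lem:chain}, the integral of $\dim\cU$ increases by $\E[\dim(\cU(\theta)+\tilde\cX_T)-\dim\cU(\theta)]$. Passing to the quotient cannot increase this difference of dimensions. In the quotient, it counts the vectors of $B$ with $p>\theta$ and $l\le T$. Hence
\begin{equation}
\int_0^1\big(\dim\cU'(\theta)-\dim\cU(\theta)\big)d\theta\ge\sum_{B}p\,b_l .
\label{eq:d2}
\end{equation}

Next, let $v$ be one of the vectors in \eqref{eq:update}. Its image is a combination of vectors of $B$ with label at most $p(v)$ and layer at most $l(v)$. Since $q_l$ is nondecreasing in $l$, all of these satisfy $pq_l\le\theta$. The image of $\cU'(\theta)+\cY'$ therefore lies in the span of the vectors of $B$ with $pq_l\le\theta$ or $l\le S$. So the new labels $p_i'$ satisfy, for every $\theta$,
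\[
\#\{i:p_i'>\theta\}\ge\#\{\text{old vectors with }l>S,\ pq_l>\theta\}.
\]
The total number of new labels equals the number of old vectors with $l>S$. After sorting, the $p'_i$ thus dominate the numbers $pq_l$ term by term. As $\psi$ is nonincreasing,
\begin{equation}
\sum_i\psi(p_i')\le\sum_{\text{old},\ l>S}\psi(pq_l).
\label{eq:d3}
\end{equation}

By \eqref{eq:d1}--\eqref{eq:d3}, $\Phi(k)-\Phi(k-1)$ is at most
\[
\sum_{\text{new}}\mathbf{1}_{l\le S}\,q_l+\sum_{\text{old}}\big(\mathbf{1}_{l>S}\,\psi(pq_l)-\psi(p)-pb_l\big).
\]
Vectors with $l=\infty$ contribute zero. After averaging over $S$, a new vector of layer $l$ contributes $a_lq_l\le\nu_l$. An old one contributes
\[
a_lq_lp+(1-a_l)V(q_lp)-V(p),
\]
which is at most $\nu_l$ by \eqref{eq:bellman}. Summing over at most $N$ vectors per layer proves the lemma.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}
\label{thm:linear}
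In the layered model of Section~\ref{sec:model}, nonnegative rates $(x_j^p,x_j^o)_j$ are achievable by linear codes if and only if \eqref{eq:region} holds for some $w\in\Omega$. The control algorithm achieves them, with $I(W_j^p;Z_j\mid\cG)\to0$.
\end{theorem}

To compare with arbitrary codes, define for $0<\alpha<1$ and $0\le z\le1$
\[
\lambda_\alpha(z)=1-z-\alpha\big(1-z^{1/\alpha}\big).
\]
This function is convex, nonincreasing and nonnegative in $z$. Let $\rho(\alpha)$ be the root in $(0,1]$ of
\begin{equation}
\rho\Big[1+\lambda_\alpha\big(\min\{1,(1-\alpha)/\rho\}\big)\Big]=1 .
\label{eq:rho}
\end{equation}
It is unique because the left side is strictly increasing in $\rho$. Put $\rho^*=\inf_\alpha\rho(\alpha)$.

\begin{theorem}
\label{thm:all}
We have $0.898\le\rho^*<0.899$. In the layered model of Section~\ref{sec:model}:

(a) If private rates $(x_j^p)_j$ are achievable by any codes, linear or not, with or without leakage reports, then some $w\in\Omega$ satisfies $R_j(w)\ge\rho^*x_j^p$ for all $j$. Thus the control algorithm, without reports or open traffic, achieves $(\rho^*x_j^p)_j$.

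(b) For every $\rho>\rho^*$ there is a single link on which a linear code with leakage reports achieves a private rate $x$, while no linear code without reports achieves $\rho x$.
\end{theorem}

Finally, consider a single Gaussian link whose modes are i.i.d.\ with distribution $w$. The real input $X$ has energy at most $N$ in each block. The two outputs are $\sqrt hX$ and $\sqrt gX$ plus standard Gaussian noise. The gains and the feedback are as before.

\begin{theorem}
\label{thm:gauss}
Suppose that $\ell(h)$ and $\ell(g)$ have finite means. Choose $L$ so that $\E(\ell(h)-L)^+$ and $\E(\ell(g)-L)^+$ are at most $0.05$, and compute $R(w)$ from the levels \eqref{eq:levels}. The secrecy capacity $C_G$ of this Gaussian link, over all codes and in bits per real channel use, satisfies
\[
R(w)-3\le C_G\le R(w)/\rho^*+5.1 .
\]
\end{theorem}

The three theorems are proved in the Appendix. Because of its additive constants, Theorem~\ref{thm:gauss} is informative mainly when $R(w)$ is large.

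\section{Numerical Results}
\label{sec:num}

We take one node, one mode and $L=1+M$ layers. The levels $S$ and $T$ are independent and uniform on $\{1,1+M\}$. So the top layer is always heard by both receivers, and the feedback is one bit per block.

Consider a plan that makes $i$ attempts on the lower layers and then uses the top layer. It reaches the top layer with probability $z=2^{-i}$, and summing the geometric series gives
\[
\sum_ca_cq_ct_c-\sigma=(1-z)(1-2z)/6 .
\]
Let $d(z)$ interpolate these values linearly between the points $z=2^{-i}$. Then $K(x)=M/4-x\,d(1/x)$ for $1\le x\le M/4$. This yields $R=2(M+1)/9$ for $8\le M\le17$, and $R=(8M+12)/37$ for $17\le M\le35$. For $M=12$, the optimal mixture allows two attempts on the lower layers to a fraction $8/13$ of the packets, and one attempt to the rest.

\begin{table}[ht]
\centering
\caption{Private rates in bits per channel use}
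\label{tab}
\begin{tabular}{lcccc}
\hline
$M$ & 8 & 12 & 16 & 24\\
\hline
Long Wyner code, $(\E S-\E T)^+$ & 0 & 0 & 0 & 0\\
Repeating whole blocks, $M/6$ & 1.33 & 2.00 & 2.67 & 4.00\\
\cite{Czap} on lower layers, $3M/14$ & 1.71 & 2.57 & 3.43 & 5.14\\
Linear capacity $R$ & 2.00 & 2.89 & 3.78 & 5.51\\
Bound \eqref{eq:outer} for all codes & 2.00 & 3.00 & 3.86 & 5.57\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} compares $R$ with other rates. Repeating whole blocks is the layered counterpart of the scheme in~\cite{Basciftci}. The last row equals $\min\{M/4,\,3(M+2)/14\}$. The top layer produces no secret bits, yet it raises the private rate, because it completes the delivery of packets that have probably leaked already.

\section{Conclusion}
\label{sec:concl}

For layered fading uplinks with independent main and cross gains and a strongest listener for each node, we found the exact open and private rates of linear HARQ. Unknown leakage enters through one number per packet, the probability that it is still unheard, and coded retransmissions bring no gain. Not knowing the leakage costs at most a fraction $1-\rho^*$ of the private rates, and this is tight for linear codes. The exact converse uses intersections of subspaces, which have no counterpart for general random variables. It remains open whether nonlinear codes can recover part of that fraction.

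\appendix

\subsection{Proof of Theorem~\ref{thm:linear}}

\emph{Converse.} Fix a node and prices $\nu$, and let $W=(W^p,W^o)$. Let $\cZ$ be the span of everything the listener receives. Condition on the final public history. All the chains are then fixed, and the levels $T(k)$ are independent, with the distributions given by the modes. Let $\tilde\cZ_k$ be the space $\tilde\cX_{T(k)}$ of block $k$, or $\{0\}$ if the node is silent. Put
\[
\Psi_k=\E\dim\Big(\cU_k(\theta)+\sum_{i>k}\tilde\cZ_i\Big).
\]
Lemma~\ref{lem:chain} with $\cF=\sum_{i>k}\tilde\cZ_i$ gives $\Psi_{k-1}\ge\Psi_k$. Every $\tilde\cZ_i$ lies in $\cD_n\cap\cZ$, so
\[
\E\dim(\cD_n\cap\cZ)\ge\Psi_0\ge\Psi_n=\int_0^1\dim\cU_n(\theta)\,d\theta .
\]

Now average over the public history. The entropy of a set of linear forms in uniform bits is its rank, and $\cW\subseteq\cD_n$. Hence
\begin{align*}
H(W\mid Z,\cG)&\le\E\big[\dim\cD_n-\dim(\cD_n\cap\cZ)\big]\\
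&\le\E\,\Phi(n)-\psi(1)\,\E\,d_n .
\end{align*}
By Fano's inequality, $\E\,d_n=H(W\mid Y,\cG)=o(n)$. By privacy, the left side is at least $nNx^p-o(n)$. Also $\Phi(0)=V(1)\dim\cW$.

Sum Lemma~\ref{lem:drift} over the blocks and divide by $nN$. Along a subsequence on which the mode frequencies converge to some $w\in\Omega$, we obtain
\[
x^p\le\sum_c\nu_cw_c+(x^p+x^o)V(1).
\]
The same $w$ serves for all nodes and all prices, so \eqref{eq:dual} gives \eqref{eq:region}.

\emph{Achievability.} Fix a node with $x=x^p+x^o>0$, a finite mixture of plans attaining $K=K(x;w)$, and $\epsilon>0$. An epoch has $J+M$ frames of $n_0$ blocks, followed by a closing period.

In each of the first $J$ frames, $(1-\epsilon)xn_0$ packets enter, up to rounding. They are divided among the plans in the proportions of the mixture. An undelivered packet makes one attempt per frame, for at most $M$ attempts. Packets still undelivered are sent by ARQ in the closing period, in any class with $w_ca_c>0$, and are counted as heard. Their expected fraction is at most $\eta=(1-a_{\min})^M$, where $a_{\min}$ is the smallest positive $a_c$.

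Group the packets by plan and by frame of entry. Packets are assigned to layers before $S$ and $T$ are drawn. An attempt in class $c$ therefore succeeds with conditional probability $a_c$ and, independently, is missed by the listener with probability $q_c$. A block carries at most $L$ packets. Apply Azuma's inequality and induction over the frames. With probability $1-e^{-\Omega(n_0)}$, the numbers of delivered and undelivered, heard and unheard packets in every group differ from the values predicted by the plans by at most an arbitrarily small multiple of $n_0$.

The induction continues because the predicted demand for class $c$ in any frame is at most $(1-\epsilon)xt_cn_0\le(1-\epsilon)w_cn_0$, while the supply concentrates at $w_cn_0$. The counts for the random packets concentrate in the same way. A closing period of $O((J\eta+1)n_0)$ blocks suffices.

So, except with exponentially small probability, all packets are delivered and the base station holds at least
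\[
Jn_0\big[(1-\epsilon)K-x\eta-\epsilon\big]
\]
unheard packets. Let the key be shorter than this by $\epsilon Jn_0$ packets, or empty if that length is negative. The columns of the random matrix that correspond to unheard bits then have full row rank, except with probability $2^{-\Omega(n_0)}$. In that case, if the packets are independent and uniform, the key is uniform given $\cG$ and the listener's observations in the epoch.

Now run a fixed large number of epochs, with random bits in place of private bits in the first. Let $Q_i$ be the key of epoch $i$, cut to the length of the next private message $W^p_{i+1}$. Let $C_i$ be the collection of all packets of epoch $i$, including the random ones, and let $Z^{(i)}$ be what the listener hears in it. Since the messages are uniform, the $C_i$ are independent and uniform given $\cG$.

Given $\cG$, the variables $(C_r)_{r\ge i}$ determine $W_i^p\oplus Q_{i-1}$ and all $W_r^p$ with $r>i$. Therefore
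\begin{align*}
H\big(W_i^p\mid Z,(W^p_r)_{r>i},\cG\big)&\ge H\big(Q_{i-1}\mid Z,(C_r)_{r\ge i},\cG\big)\\
&=H\big(Q_{i-1}\mid Z^{(i-1)},\cG\big).
\end{align*}
The last term falls short of the length of $W_i^p$ by $O(n_0)e^{-\Omega(n_0)}$. Summing over $i$ shows that the total leakage tends to zero as $n_0\to\infty$.

All operations are linear, with coefficients determined by the public history. The rates approach $(x^p,x^o)$ when $\epsilon$ is small and $M$, $J/M$ and the number of epochs are large. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:all}}

\emph{An outer bound.} We first show that some $w\in\Omega$ has the following property. For each node, with private rate $\bar x$, there are $f_c,s_c\ge0$ with $f_c+s_c\le w_c$ and
\begin{equation}
\begin{gathered}
\sum_cu_cf_c\le\bar x\le\sum_ca_c(f_c+s_c),\\
\bar x\le\sum_ca_cq_c(w_c-s_c).
\end{gathered}
\label{eq:outer}
\end{equation}

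Let $W=W^p$, and let $Y^-$ and $Z^-$ denote the outputs before the current block. For $c=(m,l)$, consider the entropy of $X_l(k)$ given the layers above it, the variables $Q$, the public history, the earlier cross gains, and the event $m(k)=m$. Multiply it by $\Prob(m(k)=m)/(nN)$, sum over $k$, and call the result $H_c(Q)$. Then $0\le H_c(Q)\le w_c$. Put
\[
s_c=w_c-H_c(Y^-Z^-),\quad f_c=H_c(Y^-Z^-)-H_c(WY^-Z^-).
\]
These are nonnegative and sum to at most $w_c$.

Given the mode, the current levels are independent of the input and of the past. So the chain rule over blocks and layers gives
\begin{align*}
\tfrac1{nN}I(W;YZ\mid\cG)&=\textstyle\sum_cu_cf_c,\\
\tfrac1{nN}I(W;Y\mid\cG)&=\textstyle\sum_ca_c\big[H_c(Y^-)-H_c(WY^-)\big]\\
&\le\textstyle\sum_ca_c(f_c+s_c),\\
\tfrac1{nN}H(Y\mid Z,\cG)&=\textstyle\sum_c\big[u_cH_c(Y^-Z^-)-b_cH_c(Z^-)\big]\\
&\le\textstyle\sum_ca_cq_c(w_c-s_c).
\end{align*}
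The inequalities use $H_c(Y^-)\le w_c$ and the fact that conditioning reduces entropy.

The first quantity is at most $\bar x+o(1)$. The second is at least $\bar x-o(1)$ by Fano's inequality. So is the third, by privacy and $H(W\mid Z,\cG)\le H(Y\mid Z,\cG)+H(W\mid Y,\cG)$. Passing to a convergent subsequence gives \eqref{eq:outer}. The argument allows leakage reports.

\emph{Part (a).} Assume $\bar x>0$. We may set $f_c=s_c=0$ whenever $a_c=0$. Put
\[
A=\sum_ca_cf_c,\quad F=\sum_cu_cf_c,\quad D=\sum_ca_cs_c,
\]
and let $\alpha=A/\bar x$ and $x=\rho^*\bar x$. By \eqref{eq:outer}, $A\le F\le\bar x$ and $D\ge(1-\alpha)\bar x$. We show that $K(x;w)\ge x$.

If $\alpha\le1-\rho^*$, draw the classes of the plan independently, with probabilities proportional to $s_c$. Then $xt_c=xs_c/D\le s_c$, so $K\ge\sum_ca_cq_c(w_c-s_c)\ge\bar x$.

Otherwise let $z=(1-\alpha)/\rho^*<1$, and define $\tau$ by $e^{-A\tau}=z$. For each class take an independent Poisson process of rate $f_c$ on $[0,\tau]$. The plan lists the classes of all their points in order. It then continues with independent classes drawn in proportion to $s_c$. If $\alpha=1$, then $\tau=\infty$ and this second part is absent.

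By Poisson thinning, at clock time $y\le\tau$ the packet is undelivered with probability $e^{-Ay}$. It is both undelivered and unheard with probability $e^{-Fy}\ge e^{-\bar xy}$. With $\kappa=\sum_ca_cq_cf_c\le A$, we get
\[
t_c=\frac{1-z}{A}f_c+\frac zDs_c,\qquad
\sigma\ge\kappa\,\frac{1-z^{1/\alpha}}{\bar x}.
\]
Here $xz=(1-\alpha)\bar x\le D$ and $x(1-z)\le A$. So $xt_c\le f_c+s_c$, and the plan is feasible. Substituting in \eqref{eq:K}, with $\lambda_1=0$,
\[
K\ge\sum_ca_cq_c(w_c-s_c)-\frac{x\kappa}{A}\lambda_\alpha(z)\ge\bar x-x\lambda_\alpha(z).
\]
This is at least $x$. For $\alpha=1$ that is immediate, and for $\alpha<1$ it follows from \eqref{eq:rho} and $\rho^*\le\rho(\alpha)$.

\emph{Part (b).} Fix $\alpha$ with $\rho(\alpha)<\rho$. Take one mode and $1+M$ layers, with $M$ large. The top layer is always heard by both receivers. The lower layers are heard, all together, by the base station with probability $a=1/((1-\alpha)M)$ and by the listener with probability $b=1/(\alpha M)$. Put $q=1-b$, $u=aq+b$ and $x_M=Maq$. Then $x_M\to1/(1-\alpha)$.

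With reports, repeat each packet on the lower layers until somebody hears it. If only the listener does, move it to the top layer. At rate $x_M$, the load on the lower layers is $x_M/u\le M$. Since $u\ge(1-a)(a+b)$, the load on the top layer is
\[
x_M(1-a)b/u\le Mab/(a+b)=1 .
\]
With random packets in the unused positions, every lower layer always carries an unheard packet. Unheard packets thus reach the base station at rate $Maq=x_M$. The achievability proof of Theorem~\ref{thm:linear}, which already counts heard and unheard packets separately, shows that the private rate $x_M$ is achievable.

Without reports, consider a plan that makes $i\le\infty$ attempts on the lower layers before using the top layer. Its load on the top layer is $z=(1-a)^i$, and
\[
\sum_ca_cq_ct_c-\sigma=q\Big[1-z-\frac au\big(1-z^{\gamma}\big)\Big],
\]
where $\gamma=\ln(1-u)/\ln(1-a)$. As $M\to\infty$, we have $a/u\to\alpha$ and $\gamma\to1/\alpha$. The right side therefore tends to $\lambda_\alpha(z)$, uniformly in $z$. A feasible mixture has $\E z\le\min\{1,1/x\}$, so Jensen's inequality gives
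\[
K(x)\le x_M-x\big[\lambda_\alpha(\min\{1,1/x\})-o(1)\big].
\]
Setting $x=R$ and comparing with \eqref{eq:rho} gives $\limsup R/x_M\le\rho(\alpha)<\rho$. Theorem~\ref{thm:linear} completes the proof of (b).

\emph{The value of $\rho^*$.} If $\alpha\le1-\rho$, then $\rho\le\rho(\alpha)$. Otherwise, by \eqref{eq:rho}, $\rho\le\rho(\alpha)$ is equivalent to
\[
\varphi(\alpha):=\frac{\alpha}{2-\alpha}\Big(\frac{1-\alpha}{\rho}\Big)^{1/\alpha}\le\frac{1-\rho}{\rho}.
\]
For $\rho=0.899$ this fails at $\alpha=2/3$, where the two sides are $0.1128\ldots$ and $0.1123\ldots$.

For $\rho=0.898$ the right side exceeds $0.1135$. If $1-\rho<\alpha\le1/5$, then $\varphi\le1/9$. If $1/5\le\alpha\le1/4$, then $\varphi\le\frac17(0.8/0.898)^4<0.1$. On $[1/4,1)$, the power series of $\ln(1-\alpha)/\alpha$ gives
\[
(\ln\varphi)''\le-\frac1{\alpha^2}+\frac{2\ln(1/\rho)}{\alpha^3}+1-\frac23<-0.45,
\]
because the sum of the first two terms is largest at $\alpha=1$. At $\alpha=2/3$ we have $\varphi<0.1131$ and $|(\ln\varphi)'|<0.021$. Hence $\varphi<0.1131\,e^{0.021^2/0.9}<0.1132$ on the whole interval. \hfill$\blacksquare$

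\subsection{Proof of Theorem~\ref{thm:gauss}}

We use the usual quantization comparison~\cite{ADT,TseYates}. Write a real input symbol as $(X+1)/2=I+\sum_{l\ge1}2^{-l}X_l$, where $I=\lfloor(X+1)/2\rfloor$ and the $X_l$ are the binary digits. This turns a Gaussian encoder into a layered one. Conversely, a layered encoder becomes a Gaussian one with $|X|\le1$ if we set $I=0$ and $X_l=0$ for $l>L$. The feedback is the same in both models.

Fix $h$. Let $Y$ be the Gaussian output and $\tilde Y=(X_1,\ldots,X_S)$ the layered output. We need three bounds.

First, given $(I,\tilde Y)$, the variance of $X$ is at most $4^{-S}$. Since $h<4^{\ell(h)+1}$,
\begin{equation}
I(X;Y\mid I,\tilde Y)\le\tfrac12\log_25+(\ell(h)-L)^+ .
\label{eq:g1}
\end{equation}
The mean of the right side is less than $1.22$.

Second, suppose that $S\ge1$, so that $h\ge3$ and $4^S\le1+h$. The integer $\xi=\lfloor2^{S-1}(X+1)\rfloor$ determines $\tilde Y$. Add to $\xi$ an independent variable uniform on $[0,1)$, and estimate the sum by $2^{S-1}(Y/\sqrt h+1)$. The mean square error is at most $1/3+4^{S-1}/h\le2/3$. The conditional differential entropy of the sum equals $H(\xi\mid Y)$, so
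\begin{equation}
H(\tilde Y\mid Y)\le\tfrac12\log_2(4\pi e/3)<1.76 .
\label{eq:g2}
\end{equation}
This is trivial for $S=0$. Both bounds hold for the listener as well.

Third, $|I|\le|X|$. By the same maximum entropy argument, the integer parts have entropy at most $\frac12\log_2(2\pi e\cdot13/12)<2.11$ per symbol.

For an encoder over $n$ blocks with message $W$, let
\[
\Delta=\tfrac1{nN}\big[I(W;Y\mid\cG)-I(W;Z\mid\cG)\big],
\]
and let $\tilde\Delta$ be the same quantity for the layered outputs. On a memoryless wiretap channel with finite input $W$ and outputs $Y$ and $Z$, the secrecy rate $I(W;Y)-I(W;Z)$ is achievable~\cite{CK}. Independent repetitions of the encoder form such a channel. So $\Delta$ and $\tilde\Delta$ are lower bounds on the secrecy capacities of the respective models.

Start from layered codes that achieve $R(w)$, so that $\tilde\Delta\to R(w)$. Sum \eqref{eq:g2} for the base station and \eqref{eq:g1} for the listener over the symbols. This gives $\Delta\ge\tilde\Delta-1.76-1.22$, which proves the lower bound.

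Start instead from Gaussian codes with $\Delta\to C_G$. Use the bound on the integer parts, \eqref{eq:g1} for the base station, and \eqref{eq:g2} for the listener. This gives $\tilde\Delta\ge\Delta-2.11-1.22-1.76$. By Theorem~\ref{thm:all}(a), $\tilde\Delta\le R(w)/\rho^*$, which proves the upper bound. \hfill$\blacksquare$

\end{document}
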